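# The Power and the Limits of Matrix Splitting for Semidefinite Relaxations of Quadratic Assignment Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matrix splitting gives semidefinite relaxations (SDRs) of the quadratic assignment problem (QAP) whose matrix variables have order $n$ instead of $n^2$. Peng, Zhu, Luo and Toh asked how to find the strongest of them. We determine the worst-case strength of the whole method up to the exponent of a logarithm, for symmetric data and the basic splitting constraints. Our benchmark is the gangster relaxation of Zhao, Karisch, Rendl and Wolkowicz, without entrywise nonnegativity, which dominates all splittings at once. We compare relaxations by their width, the length of the interval of objective values that they allow.

For every distance matrix we construct a system of $O(\log^4 n)$ splitting matrices. For all flow matrices and linear terms, its width is at most $O(\log^5 n)$ times that of the benchmark, and hence of every other splitting relaxation. We then prove three limitations, each for infinitely many $n$. A bounded number of splitting matrices can lose a factor $n^{\Omega(1)}$ in width. All splittings together can lose a factor $\Omega(\sqrt{\log n/\log\log n})$. If the gap to the optimal value is used in place of the width, all splittings together can lose a factor $n^{\Omega(1)}$.

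**Key words.** Quadratic Assignment Problem (QAP), Semidefinite Relaxation (SDR), Matrix Splitting, Vector Lifting, Lower Bound.

## 1 Introduction

For symmetric matrices $A,B$ of order $n\ge4$ and a real $n\times n$ matrix $C$, we study the problem

$$\mathrm{OPT}=\min_{X\in\Pi}\ \mathrm{Tr}(AXBX^T)+\langle C,X\rangle,\tag{1}$$

where $\Pi$ is the set of permutation matrices.

Semidefinite bounds for (1) come in two sizes. The vector-lifting relaxations of Zhao, Karisch, Rendl and Wolkowicz [18] (see also [16]) have $\Theta(n^4)$ variables. With nonnegativity constraints and cuts added, they underlie recent solvers and bounds [2, 10]. The smaller models have $O(n^2)$ variables. They include the convex quadratic bound [1], matrix lifting [6] and matrix splitting [13, 14, 15]. The eigenspace relaxation of de Klerk, Sotirov and Truetsch [5] lies between the two sizes. It takes its matrix variables from a spectral decomposition and may need about $n$ of them.

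Matrix splitting writes $B$ as a difference of positive semidefinite (PSD) matrices, possibly after removing a diagonal matrix and a sum-matrix, and relaxes each part. Peng, Zhu, Luo and Toh [15] showed that redundancy never helps a splitting, and they derived three schemes from a minimal trace principle. They left open how to find the strongest SDR of this kind. Behind their question lies another: how much of the strength of vector lifting can such small models retain? We know of no earlier guarantee comparing a splitting bound with the vector-lifting bound on every instance, apart from the easy fact that the latter is stronger.

We address both questions for the basic constraints analyzed in [15], allowing any number of PSD parts. The benchmark is the gangster relaxation of [18] without entrywise nonnegativity. The *width* of a relaxation is the maximum minus the minimum of the objective over its feasible set. Like the gap of a bound, it is unchanged when a constant is added to the objective.

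Our first result is a splitting that is nearly optimal in width. From $B$ alone we construct $O(\log^4n)$ PSD matrices. The resulting SDR has $O(n^2\log^3n)$ variables and semidefinite blocks of order at most $2n$. For every $A$ and $C$, its width is at most $O(\log^5 n)$ times the vector-lifting width (Theorem 4.1). So no splitting, even one chosen with knowledge of $A$ and $C$ and with arbitrarily many parts, improves on it by more than this factor.

The proof also gives a product formula. For data with zero diagonals, constant row sums and no linear term, the vector-lifting width is determined, up to a factor $O(\log^5n)$, by $O(\log^3n)$ norms of $A$ and the same norms of $B$ (Corollary 4.4).

Secondly, we show that the number of parts has to grow with $n$. For fixed $N$, systems of $N$ matrices lose a polynomial factor in the worst case (Theorem 5.1). This covers the basic relaxations of the three schemes in [15], even when they are imposed together.

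Thirdly, we show that the form of the guarantee is forced. All splittings together can lose a factor $\Omega(\sqrt{\log n/\log\log n})$ in width, and a polynomial factor in the gap to OPT (Theorem 5.2). The worst-case loss in width of the best splitting is therefore polylogarithmic, with an exponent between $1/2$ and $5$.

Section 2 defines the relaxations. Section 3 constructs the new splitting, and Section 4 compares its SDR with vector lifting. Section 5 contains the negative results. A random matrix construction is deferred to Appendix 1.

We write $e$ for the vector of ones, $E=ee^T$, and $\langle A,B\rangle=\mathrm{Tr}(A^TB)$. The sets $\mathcal S^n$ and $\mathcal S^n_+$ consist of the symmetric and the PSD matrices. The diagonal of $A$ is $\mathrm{diag}(A)$, and $\mathrm{Diag}(d)$ is the diagonal matrix with diagonal $d$. The singular values of $A$ are $s_1(A)\ge s_2(A)\ge\cdots$, padded with zeros, and $\|A\|=s_1(A)$. The submatrix with rows $I$ and columns $J$ is $A_{IJ}$. All constants in $O(\cdot)$ are absolute unless stated otherwise.

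## 2 Splitting Systems and Vector Lifting

Let
$$\mathcal L=\{\mathrm{Diag}(d)+ue^T+eu^T:\ d,u\in\mathbb R^n\}.$$
Its orthogonal complement in $\mathcal S^n$ consists of the matrices with zero diagonal and zero row sums. We denote by $A^\circ$ the orthogonal projection of $A$ onto this complement.

**Definition 2.1.** A *splitting system* for $B$ is a set $\mathcal R\subseteq\mathcal S^n_+$ with $B\in\mathrm{span}(\mathcal R)+\mathcal L$. A pair $(X,\Phi)$ is *feasible* for $\mathcal R$ if $X$ is doubly stochastic and $\Phi:\mathrm{span}(\mathcal R)+\mathcal L\to\mathcal S^n$ is a linear map with

$$\Phi(\mathrm{Diag}(d)+ue^T+eu^T)=\mathrm{Diag}(Xd)+Xue^T+eu^TX^T\qquad(d,u\in\mathbb R^n),\tag{2}$$

$$\mathrm{diag}\,\Phi(R)=X\,\mathrm{diag}(R),\qquad \Phi(R)e=XRe\qquad(R\in\mathcal R),\tag{3}$$

$$\Phi(R)\succeq XRX^T\qquad(R\in\mathcal R).\tag{4}$$

The objective value of the pair is $\langle A,\Phi(B)\rangle+\langle C,X\rangle$. We write $\mu_{\mathcal R}$ for its minimum over feasible pairs, and $W_{\mathcal R}$ for its maximum minus its minimum.

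Thus each $R\in\mathcal R$ has a matrix variable $Y_R=\Phi(R)$, which stands for $XRX^T$. Linearity says that every linear identity among the splitting matrices and $\mathcal L$ is imposed on these variables. By (2), the equations (3) hold on the whole domain of $\Phi$. The feasible set is convex and compact. For finite $\mathcal R$, Schur complements turn (4) into linear matrix inequalities of order at most $2n$.

If $B=B_1-B_2$, the system $\{B_1,B_2\}$ imposes all the constraints of the basic model (2)–(3) of [15]. The one-matrix and sum-matrix schemes correspond to systems with one element. The system $\mathcal S^n_+$ imposes all splittings simultaneously. The entrywise and norm cuts in [15, Section 4] are not part of Definition 2.1.

We state the gangster relaxation $\mathrm{QAP}_{R_2}$ of [18] in Gram form.

**Definition 2.2.** A *vector lifting* consists of a unit vector $v_0$ and vectors $v_{ik}$, $1\le i,k\le n$, in a Euclidean space, such that the vectors in each row and in each column of the array $(v_{ik})$ are pairwise orthogonal and sum to $v_0$. With $X_{ik}=\langle v_{ik},v_0\rangle$, its objective value is
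$$\sum_{i,j,k,l}A_{ij}B_{kl}\langle v_{ik},v_{jl}\rangle+\langle C,X\rangle.$$
We write $\mu_V$ for the minimum and $W_V$ for the width.

The following comparison is folklore in its special cases; see [2, Section 4.3] for the model of [13].

**Proposition 2.3.** *A vector lifting yields a pair $(X,\Phi)$ that is feasible for $\mathcal S^n_+$ and has the same objective value. Hence $\mu_{\mathcal R}\le\mu_V\le\mathrm{OPT}$ and $W_V\le W_{\mathcal R}$ for every splitting system $\mathcal R$.*

*Proof.* We have $X_{ik}=\|v_{ik}\|^2$, and $X$ is doubly stochastic. Put $\Phi(R)_{ij}=\sum_{k,l}R_{kl}\langle v_{ik},v_{jl}\rangle$. The orthogonality and sum conditions give (2) and (3). With $\bar v_{ik}=v_{ik}-X_{ik}v_0$, the matrix $\Phi(R)-XRX^T$ has entries $\sum_{k,l}R_{kl}\langle\bar v_{ik},\bar v_{jl}\rangle$. It is a Gram matrix when $R\succeq0$. Finally, every permutation matrix $X$ gives the vector lifting $v_{ik}=X_{ik}v_0$. □

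## 3 A Multiscale Matrix Splitting

The minimal trace principle measures a splitting by one number. We instead measure $B$ at $O(\log^3n)$ scales, each specifying a number of rows, a number of columns and a rank.

### 3.1 A family of norms

Let
$$L=\lfloor\log_2n\rfloor+1,\qquad \mathcal D=\{1,2,4,\dots,2^{L-1}\},\qquad \Lambda=8L^2.$$
A *type* is a triple $\tau=(p,q,r)$ with $p,q,\Lambda r\in\mathcal D$. There are $L^3$ types, and $r$ may be less than one.

Let $\mathcal G(p,r)$ be the set of matrices $G\in\mathcal S^n_+$ for which some vector $x$, called a *witness*, satisfies

$$0\le x\le e,\qquad e^Tx\le p,\qquad G\preceq\mathrm{Diag}(x),\qquad \mathrm{diag}(G)\le\frac rp\,x.\tag{5}$$

A typical member is a projection of rank $r$ spread evenly over $p$ coordinates. Define

$$\mathcal Z_\tau=\left\{Z\in\mathbb R^{n\times n}:\ \begin{pmatrix}G&Z\\Z^T&H\end{pmatrix}\succeq0\ \text{ for some }G\in\mathcal G(p,r),\ H\in\mathcal G(q,r)\right\},$$

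$$N_\tau(A)=\frac1{\sqrt r}\max_{Z\in\mathcal Z_\tau}\langle A,Z\rangle.$$

The set $\mathcal Z_\tau$ is convex, compact, symmetric about the origin and full-dimensional. So $N_\tau$ is a norm on $\mathbb R^{n\times n}$, and it is the value of an SDP with blocks of order at most $2n$. It controls singular values once a few rows and columns are deleted.

**Lemma 3.1.** *For every $A\in\mathbb R^{n\times n}$ and every type $\tau=(p,q,r)$, there are exceptional index sets $I_0,J_0$ with $|I_0|<p$ and $|J_0|<q$ and the following property. If $I\cap I_0=J\cap J_0=\emptyset$, $|I|\le\Lambda p$ and $|J|\le\Lambda q$, then*

$$s_{2j-1}(A_{IJ})\le\frac{N_\tau(A)}{\sqrt r}\Big(1+\frac{\Lambda r}{j}\Big)\qquad(j\ge1).$$

*Proof.* Dualize the last two constraints in (5), with multipliers $T\succeq0$, $d\ge0$ for $G$ and $T'\succeq0$, $d'\ge0$ for $H$. These constraints hold strictly for $G=H=0$ and positive witnesses, so strong duality holds with attainment. We obtain

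$$\begin{pmatrix}\mathrm{Diag}(d)+T&-A/2\\-A^T/2&\mathrm{Diag}(d')+T'\end{pmatrix}\succeq0,\qquad\alpha+\alpha'=\sqrt r\,N_\tau(A).\tag{6}$$

Here $\alpha$ is the sum of the $p$ largest entries of $c=\mathrm{diag}(T)+(r/p)d$, and $\alpha'$ is defined in the same way from $q,T',d'$.

Let $I_0=\{i:c_i>\alpha/p\}$. Then $|I_0|<p$. For $i\notin I_0$ we have $d_i\le\alpha/r$ and $T_{ii}\le\alpha/p$. Thus $\mathrm{Tr}(T_{II})\le\Lambda\alpha$, and $Q=(\mathrm{Diag}(d)+T)_{II}$ satisfies
$$s_j(Q)\le\frac\alpha r+\frac{\Lambda\alpha}j=\frac\alpha r\Big(1+\frac{\Lambda r}j\Big).$$
Define $J_0$ and $Q'$ likewise. By (6), $A_{IJ}=2Q^{1/2}KQ'^{1/2}$ with $\|K\|\le1$. Hence $s_{2j-1}(A_{IJ})\le2\sqrt{s_j(Q)s_j(Q')}$, and $2\sqrt{\alpha\alpha'}\le\alpha+\alpha'$ completes the proof. □

The next inequality is the basis of the construction. It says that two matrices can be correlated only if they are both large at a common scale.

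**Theorem 3.2.** *For all $A,B\in\mathbb R^{n\times n}$,*
$$\langle A,B\rangle\le64L^2\sum_\tau N_\tau(A)N_\tau(B).$$

*Proof.* For $p\in\mathcal D$, let $F_p$ be the union of the exceptional row sets of $A$ and of $B$ over all types with first entry at most $p$. Then $F_1=\emptyset$ and $|F_p|\le4L^2p$. Put $F_{2^L}=\{1,\dots,n\}$, which obeys the same bound.

The sets $I_p=F_{2p}\setminus F_p$, $p\in\mathcal D$, partition the rows. Each has $|I_p|\le\Lambda p$ and avoids the exceptional row sets of all types with first entry $p$. Partition the columns into sets $J_q$ in the same way.

Fix $p,q$ and write $A'=A_{I_pJ_q}$, $B'=B_{I_pJ_q}$. If $\Lambda r\le j<2\Lambda r$ and $\tau=(p,q,r)$, Lemma 3.1 gives
$$s_{2j}(A')\le s_{2j-1}(A')\le2N_\tau(A)/\sqrt r,$$
and likewise for $B'$. These ranges of $j$ cover $1,\dots,n$. By von Neumann's trace inequality,
$$\langle A',B'\rangle\le\sum_js_j(A')s_j(B')\le\sum_r2\Lambda r\cdot\frac{4N_\tau(A)N_\tau(B)}r=64L^2\sum_rN_\tau(A)N_\tau(B).$$
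Now sum over $p$ and $q$. □

### 3.2 The auxiliary problem and the splitting

**Corollary 3.3.** *For every $B\in\mathcal S^n$ there are matrices $Z_\tau\in\mathcal Z_\tau$ with*

$$B^\circ=64L^2\sum_\tau\frac{N_\tau(B^\circ)}{\sqrt r}\,Z_\tau.\tag{7}$$

*Proof.* The possible right-hand sides form a compact convex set with support function $A\mapsto64L^2\sum_\tau N_\tau(A)N_\tau(B^\circ)$. By Theorem 3.2, no hyperplane strictly separates $B^\circ$ from this set. □

Once the $L^3$ numbers $N_\tau(B^\circ)$ are known, (7) is a semidefinite feasibility problem with $O(n^2L^3)$ variables and blocks of order at most $2n$. It takes the place of the minimal trace problem.

Fix a solution, together with the matrices $G_\tau,H_\tau$ and the witnesses $x_\tau,y_\tau$ that certify $Z_\tau\in\mathcal Z_\tau$. Put $S_\tau=Z_\tau+Z_\tau^T$.

**Definition 3.4.** The *multiscale system* $\mathcal R_B$ consists of the following matrices, for all types $\tau$:

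$$G_\tau,\qquad H_\tau,\qquad \mathrm{Diag}(x_\tau)-G_\tau,\qquad \mathrm{Diag}(y_\tau)-H_\tau,$$

$$2^jG_\tau+2^{-j}H_\tau\pm S_\tau\qquad(j=-L,\dots,L).$$

These matrices are PSD, and there are at most $L^3(4L+6)$ of them. Since $B^\circ$ is symmetric, (7) remains true with $S_\tau/2$ in place of $Z_\tau$. Thus $\mathcal R_B$ is a splitting system for $B$. The map $\Phi$ is determined by $X$ and its values at $G_\tau,H_\tau,S_\tau$, so the relaxation has $O(n^2L^3)$ variables.

## 4 Relations between the Lower Bounds

Define
$$\Gamma=\max_\tau N_\tau(A^\circ)N_\tau(B^\circ).$$

**Theorem 4.1.** *Let $n\ge4$ and $B\in\mathcal S^n$. For every $A\in\mathcal S^n$ and every $C$,*

$$\Gamma\le1568\,W_V,\qquad 0\le\mu_V-\mu_{\mathcal R_B}\le384L^5\Gamma,\qquad W_{\mathcal R_B}\le W_V+768L^5\Gamma.$$

*In particular, every splitting system $\mathcal R$ for $B$ satisfies*

$$W_{\mathcal R_B}\le O(\log^5n)\,W_V\le O(\log^5n)\,W_{\mathcal R},\qquad \mu_{\mathcal R_B}\ge\mu_{\mathcal R}-O(\log^5n)\,W_V.$$

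We first bound the splitting relaxation in terms of $\Gamma$. We use Calderón's theorem [3]: a nonnegative real biquadratic form in $2$ and $n$ variables is a sum of squares of bilinear forms. Equivalently, if $G,S,H$ are symmetric and $\alpha^2G+\alpha\beta S+\beta^2H\succeq0$ for all real $\alpha,\beta$, then there are matrices $U,V$ with
$$G=UU^T,\qquad H=VV^T,\qquad S=UV^T+VU^T.$$

**Lemma 4.2.** *Every pair $(X,\Phi)$ feasible for $\mathcal R_B$ satisfies $|\langle A^\circ,\Phi(B)\rangle|\le192L^5\Gamma$.*

*Proof.* Fix $\tau$, and let $G,H,S$ be the images of $G_\tau,H_\tau,S_\tau$ under $\Phi$. By (2)–(4),
$$0\preceq G\preceq\mathrm{Diag}(Xx_\tau),\qquad \mathrm{diag}(G)\le(r/p)Xx_\tau.$$
Since $X$ is doubly stochastic, $G\in\mathcal G(p,r)$. Similarly $H\in\mathcal G(q,r)$.

Put $\delta=4^{-L}\le1/n$. Multiplying the witness of $H$ by $\min(1,p/q)$ shows that $\delta H\in\mathcal G(p,r)$. Likewise $\delta G\in\mathcal G(q,r)$. By convexity, the matrices $G'=G+\delta H$ and $H'=H+\delta G$ satisfy
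$$G'/2\in\mathcal G(p,r),\qquad H'/2\in\mathcal G(q,r).$$

For a vector $z$, put $g=z^TG'z$ and $h=z^TH'z$. The last family in Definition 3.4 gives
$$|z^TSz|\le2^jg+2^{-j}h\qquad(|j|\le L).$$
Either $g=h=0$, or $\sqrt{h/g}\in[2^{-L},2^L]$. In the latter case choose $2^j$ within a factor two of $\sqrt{h/g}$. In both cases we get $|z^TSz|\le3\sqrt{gh}$.

Consequently $\alpha^2G'+\frac23\alpha\beta S+\beta^2H'\succeq0$ for all $\alpha,\beta$. Calderón's theorem gives $\frac23S=UV^T+VU^T$ with $UU^T=G'$ and $VV^T=H'$. Then $UV^T/2\in\mathcal Z_\tau$, and
$$|\langle A^\circ,S\rangle|=6\,|\langle A^\circ,UV^T/2\rangle|\le6\sqrt r\,N_\tau(A^\circ).$$

Finally, $\Phi(B-B^\circ)\in\mathcal L$ is orthogonal to $A^\circ$. Applying (7) with $S_\tau/2$ in place of $Z_\tau$ yields
$$|\langle A^\circ,\Phi(B)\rangle|\le192L^2\sum_\tau N_\tau(A^\circ)N_\tau(B^\circ)\le192L^5\Gamma.\qquad\square$$

Next we show that vector lifting cannot do much better. The idea is to build vector liftings from tensor products of the vectors that attain $N_\tau(A^\circ)$ and $N_\tau(B^\circ)$.

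**Lemma 4.3.** *For every type $\tau$, there are two vector liftings with the same $X$ whose objective values differ by at least $N_\tau(A^\circ)N_\tau(B^\circ)/1568$.*

*Proof.* Let $Z,Z'\in\mathcal Z_\tau$ attain the two norms. Write
$$Z_{ij}=\langle a_i,a'_j\rangle,\qquad Z'_{kl}=\langle b_k,b'_l\rangle.$$
Here the Gram matrices of $(a_i)$ and $(b_k)$ lie in $\mathcal G(p,r)$, with witnesses $x$ and $y$. Those of $(a'_j)$ and $(b'_l)$ lie in $\mathcal G(q,r)$, with witnesses $x'$ and $y'$.

*Step 1: pairing the indices.* Let $m=\lfloor n/4\rfloor$. Choose $2m$ disjoint ordered pairs of facilities $(i_s^+,i_s^-)$ uniformly at random, and put
$$\tilde A_{st}=\sum_{\alpha,\beta\in\{+,-\}}\alpha\beta\,A_{i_s^\alpha i_t^\beta}.$$
For $s\ne t$, this number is unchanged if $A$ is replaced by $A^\circ$. Since $A^\circ$ has zero diagonal and zero row sums, its expectation given $i_s^+=i$ and $i_t^+=j$ is
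$$A^\circ_{ij}\Big(1+\frac2{n-2}+\frac2{(n-2)(n-3)}\Big)=\frac{n-1}{n-3}A^\circ_{ij}.$$
Therefore
$$\mathbb E\sum_{s\le m<t}\tilde A_{st}Z_{i_s^+i_t^+}=\frac{m^2}{n(n-3)}\langle A^\circ,Z\rangle\ge\frac{\sqrt r}{28}N_\tau(A^\circ).\tag{8}$$
Fix a pairing for which the sum is at least the right-hand side. In the same way, fix pairs of locations $(\ell_k^+,\ell_k^-)$ and a matrix $\tilde B$ for $B$ and $Z'$.

*Step 2: an orthogonal array.* For $1\le s,k\le2m$, define vectors $w_{sk}$ and numbers $P_{sk}$ by

$$(w_{sk},P_{sk})=\begin{cases}\big(a_{i_s^+}\otimes b_{\ell_k^+}/\sqrt r,\ \ x_{i_s^+}y_{\ell_k^+}/p\big)&s,k\le m,\\[2pt] \big(a'_{i_s^+}\otimes b'_{\ell_k^+}/\sqrt r,\ \ x'_{i_s^+}y'_{\ell_k^+}/q\big)&s,k>m,\\[2pt] (0,0)&\text{otherwise.}\end{cases}$$

By (5), $P$ is doubly substochastic, so $P\le\hat P$ entrywise for some doubly stochastic $\hat P$. Also by (5), the Gram matrix of row $s$ of $w$ is at most $\mathrm{Diag}(\hat P_{s,:})$ in the PSD order. The analogous statement holds for each column.

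Choose the following vectors, using a new orthogonal space for each row $s$ in the first item, each column $k$ in the second, and each entry in the third:

- vectors $\rho_{sk}$ whose Gram matrix in row $s$ is $\mathrm{Diag}(\hat P_{s,:})$ minus that of row $s$ of $w$;
- vectors $\kappa_{sk}$ whose Gram matrix in column $k$ is $\mathrm{Diag}(\hat P_{:,k})$ minus that of column $k$ of $w$;
- vectors $\zeta_{sk}$ of length $\|w_{sk}\|$.

The array $\hat w=(w+\rho+\kappa+\zeta)/\sqrt2$ has pairwise orthogonal vectors in every row and every column. Moreover,

$$\|\hat w_{sk}\|^2=\hat P_{sk},\qquad\langle\hat w_{sk},\hat w_{tl}\rangle=\tfrac12\langle w_{sk},w_{tl}\rangle\quad(s\ne t,\ k\ne l).\tag{9}$$

*Step 3: the vector liftings.* By Birkhoff's theorem, $\hat P=\sum_h\theta_hP^{(h)}$ is a convex combination of permutation matrices. In one more orthogonal space, put $v_0=(\sqrt{\theta_h})_h$ and $u_{sk}=(\sqrt{\theta_h}P^{(h)}_{sk})_h$. This is a vector lifting of order $2m$ with $\|u_{sk}\|^2=\hat P_{sk}$. Define
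$$v_{i_s^\alpha,\ell_k^\beta}=\tfrac12(u_{sk}+\alpha\beta\,\hat w_{sk}).$$
Match the unpaired facilities with the unpaired locations. Give the matched entries the vector $v_0$, and all remaining entries the vector $0$.

Every row and column sums to $v_0$. Its vectors are pairwise orthogonal, because $u$ and $\hat w$ are orthogonal arrays and $\|u_{sk}\|=\|\hat w_{sk}\|$. So $v$ is a vector lifting. Its matrix $X$ does not involve $\hat w$, and the part of its objective value that involves $\hat w$ is
$$\frac14\sum_{s,t,k,l}\tilde A_{st}\tilde B_{kl}\langle\hat w_{sk},\hat w_{tl}\rangle.$$

Negating $\hat w_{sk}$ for all $s>m$ gives a second vector lifting with the same $X$. By (9) and column orthogonality, the two objective values differ by
$$\frac1{2r}\Big(\sum_{s\le m<t}\tilde A_{st}Z_{i_s^+i_t^+}\Big)\Big(\sum_{k\le m<l}\tilde B_{kl}Z'_{\ell_k^+\ell_l^+}\Big).$$
By (8), this is at least $N_\tau(A^\circ)N_\tau(B^\circ)/(2\cdot28^2)$. □

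*Proof of Theorem 4.1.* Lemma 4.3 gives the first inequality. Write $A=A^\circ+\mathrm{Diag}(d)+ue^T+eu^T$. By (3), the objective value of a feasible pair is $\langle A^\circ,\Phi(B)\rangle+f(X)$, where
$$f(X)=d^TX\,\mathrm{diag}(B)+2u^TXBe+\langle C,X\rangle.$$
The linear function $f$ attains its minimum $f_*$ over the doubly stochastic matrices at a permutation matrix. Lemma 4.2 applies to all feasible pairs, including the one given by this permutation. Hence
$$f_*-192L^5\Gamma\le\mu_{\mathcal R_B}\le\mu_V\le f_*+192L^5\Gamma.$$
Replacing $(A,C)$ by $(-A,-C)$ gives the same estimate for the maxima, and so the bound on the width. The last assertions follow from Proposition 2.3. □

**Corollary 4.4.** *If $A$ and $B$ have zero diagonals and constant row sums, and $C=0$, then*
$$\frac1{1568}\max_\tau N_\tau(A^\circ)N_\tau(B^\circ)\le W_V\le384L^5\max_\tau N_\tau(A^\circ)N_\tau(B^\circ).$$

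*Proof.* Here $A-A^\circ$ is a multiple of $E-I$, so $f$ is constant. Apply Lemmas 4.2 and 4.3 and Proposition 2.3. □

## 5 Limits of Matrix Splitting

In this section $C=0$, and the splitting system may depend on both $A$ and $B$.

### 5.1 Systems with few matrices

**Theorem 5.1.** *Let $N\ge1$, let $K\ge2$ be a power of two, and put $m=3\cdot2^N$ and $n=4K^{2m}$. There is an instance of order $n$ with $W_V>0$ on which every splitting system $\mathcal R$ with at most $N$ matrices satisfies*
$$W_{\mathcal R}\ge\frac{(n/4)^{1/(6\cdot2^N)}}{64\cdot2^N}\,W_V.$$

The proof combines the factorization viewpoint of Yannakakis [17] with face counting, as used by Goemans [7].

*Proof.* Let $h_1=e/\sqrt n,h_2,\dots,h_n$ be the columns of a normalized Hadamard matrix. Choose numbers $\lambda_2,\dots,\lambda_n$ so that each of $K^{-j}$ and $-K^{-j}$ occurs $K^{2j}$ times, for $0\le j\le m$, and the others are zero. Put
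$$A=B=\sum_{x\ge2}\lambda_xh_xh_x^T.$$
This matrix has zero diagonal and zero row sums, so $W_V>0$ by Lemma 4.3.

For a map $\Phi$ given by a vector lifting, the $n\times n$ matrix with entries $h_x^T\Phi(h_yh_y^T)h_x$ is doubly stochastic. Thus $|\langle A,\Phi(B)\rangle|\le\|\lambda\|^2=2(m+1)$, and $W_V\le4(m+1)$.

Now let $\mathcal R=\{R_1,\dots,R_N\}$, and write $\rho(R)=(h_y^TRh_y)_{y\ge2}$. Let $M$ be any real matrix of order $n-1$ with
$$Me=M^Te=e,\qquad M\rho(R_j)\ge0\quad(1\le j\le N).\tag{10}$$
Set $X=E/n$ and
$$\Phi(R)=XRX^T+\sum_{x\ge2}(M\rho(R))_x\,h_xh_x^T.$$
All entries of the $h_x$ have the same absolute value, and (2)–(4) follow directly. The objective value is $\lambda^TM\lambda$, which is zero for the uniform matrix $M$. Therefore $W_{\mathcal R}\ge V$, where $V$ is the maximum of $\lambda^TM\lambda$ subject to (10).

By linear programming duality, there are vectors $f,g$ and $a_1,\dots,a_N\ge0$ with
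$$f_x+g_y-\lambda_x\lambda_y=\sum_ja_j(x)\,\rho(R_j)_y,\qquad V=\sum_x(f_x+g_x).$$
Consider the planar set
$$\mathcal P=\Big\{(t,\gamma):\ \exists\,\rho\in\mathbb R^N_+\ \text{ with }\ f_x+\gamma-\lambda_xt=\sum_ja_j(x)\rho_j\ \text{ for all }x\Big\}.$$
It is the projection of a polyhedron defined by equations and $N$ inequalities, so it has at most $2^N$ nonempty faces. It contains every point $(\lambda_y,g_y)$, and its points satisfy $\gamma\ge\lambda_xt-f_x$ for all $x$.

Hence $\varphi(t)=\min\{\gamma:(t,\gamma)\in\mathcal P\}$ is finite, convex and piecewise linear on $[-1,1]$, with fewer than $2^N$ breakpoints. It satisfies
$$f_x+g_x\ge\varphi(\lambda_x)-\varphi(t)+\lambda_xt\qquad(|t|\le1).\tag{11}$$
Taking $t=\lambda_x$ shows that every term $f_x+g_x$ is nonnegative.

One of the $2^N$ intervals $[K^{-j-2},K^{-j+1}]$, $j=1,4,\dots,m-2$, has no breakpoint in its interior. Let $\sigma$ be the slope of $\varphi$ there.

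- If $\sigma\le K^{-j}/2$, use (11) with $\lambda_x=K^{-j}$ and $t=K\lambda_x$. It gives $f_x+g_x\ge K\lambda_x^2/2$.
- Otherwise use $\lambda_x=K^{-j-1}$ and $t=\lambda_x/K$. It gives $f_x+g_x\ge\sigma\lambda_x/2\ge K\lambda_x^2/4$.

In either case the chosen value $\lambda_x$ occurs $\lambda_x^{-2}$ times. So $V\ge K/4$, and $W_{\mathcal R}/W_V\ge K/(16(m+1))\ge K/(64\cdot2^N)$. □

The three schemes of [15] use four PSD matrices in total. Their combined basic relaxation can therefore lose a factor $\Omega(n^{1/96})$. Taking $K=2^{2^N}$ shows that a polylogarithmic guarantee requires $\Omega(\log\log n)$ matrices for infinitely many $n$.

### 5.2 All splittings together

**Theorem 5.2.** *There is a constant $c>0$ with the following properties.*

*(i) For infinitely many $n$ there is an instance with $W_V>0$ on which every splitting system, including $\mathcal S^n_+$, satisfies*
$$W_{\mathcal R}\ge c\sqrt{\frac{\log n}{\log\log n}}\;W_V.$$

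*(ii) For infinitely many $n$ there is an instance on which $\mathrm{OPT}-\mu_V\le n^{-c}$, while $\mathrm{OPT}-\mu_{\mathcal R}\ge1/2$ for every splitting system.*

For matrices $\hat A,\hat B$ made of $s\times s$ blocks of order $\nu$, let $\hat A*\hat B$ be the matrix with blocks $\hat A_{gh}\otimes\hat B_{gh}$. The next lemma is proved in Appendix 1.

**Lemma 5.3.** *For every sufficiently large $s$ there are a power of two $\nu\le s^{O(s)}$, block matrices $\hat A,\hat B\in\mathcal S^{s\nu}$ and a linear map $\Psi:\mathcal S^{s\nu}\to\mathcal S^{s\nu}$ such that:*

*(a) $\hat A$ and $\hat B$ have zero diagonal blocks and orthogonal off-diagonal blocks, and $\|\hat A*\hat B\|\le3\sqrt s$;*

*(b) $\Psi$ maps PSD matrices to PSD matrices, each block $\Psi(M)_{gh}$ depends only on $M_{gh}$, and $\Psi(M)_{gg}=\mathrm{Tr}(M_{gg})I/\nu$;*

*(c) $\langle\hat A,\Psi(\hat B)\rangle\ge s^2\nu/30$.*

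We embed this configuration in a QAP. Let $K\ge4$ be a power of two. Divide the indices into groups of sizes $n_g=\nu K^g$, $g=1,\dots,s$, and put $n=\sum_gn_g$. Let $U_g$ consist of $\nu$ nonconstant columns of a normalized Hadamard matrix of order $n_g$, so that $U_g^Te=0$. Let $U$ be block diagonal with blocks $U_g$.

**Lemma 5.4.** *Let $A',B'\in\mathcal S^{s\nu}$, and put $A=UA'U^T$, $B=UB'U^T$.*

*(i) Some pair feasible for $\mathcal S^n_+$ has objective value $\langle A',\Psi(B')\rangle$.*

*(ii) The objective value of any vector lifting is within $8\|A'\|\|B'\|s\nu/\sqrt K$ of $\langle A'*B',\Sigma\rangle$, for some $\Sigma\succeq0$ with $\mathrm{Tr}(\Sigma)\le s\nu$.*

*Proof.* (i) Let $X$ be block diagonal with blocks $E/n_g$. On group $g$ define the projection $Q_g=I-E/n_g-U_gU_g^T$, and extend it by zero. Put
$$\Phi(R)=XRX^T+\sum_g\frac{\langle Q_g,R\rangle}{\mathrm{Tr}(Q_g)}Q_g+U\Psi(U^TRU)U^T.$$
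Condition (4) follows from Lemma 5.3(b).

On group $g$, the three projections $E/n_g$, $Q_g$ and $U_gU_g^T$ have constant diagonals and sum to $I$. So the diagonal of $\Phi(R)$ there equals $\mathrm{Tr}(R_{gg})/n_g$. Together with $Q_ge=0$ and $U^Te=0$, this gives (3).

If $R$ is diagonal, then $U^TRU$ is block diagonal, and each of the three projections receives the mean of $\mathrm{diag}(R)$ over the group as its coefficient. If $R$ is a sum-matrix, only the term $XRX^T$ survives. This proves (2). Finally, $\Phi(B)=U\Psi(B')U^T$.

(ii) For $1\le a,b\le\nu$, put
$$\hat v_{ga,hb}=\sum_{i\in\text{group }g}\ \sum_{k\in\text{group }h}(U_g)_{ia}(U_h)_{kb}\,v_{ik}.$$
The objective value is the inner product of $A'\otimes B'$ with the Gram matrix of these vectors.

By row orthogonality, $\sum_k(U_h)_{kb}v_{ik}$ has squared length at most $1/n_h$. Bessel's inequality then gives $\sum_a\|\hat v_{ga,hb}\|^2\le n_g/n_h$. Using columns in the same way, we obtain
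$$\sum_{a,b}\|\hat v_{ga,hb}\|^2\le\nu K^{-|g-h|}.$$
The squared lengths thus sum to at most $s\nu$ over $g=h$, and to at most $4s\nu/K$ over $g\ne h$.

Let $\Sigma$ be the Gram matrix of the vectors with $g=h$. These contribute $\langle A'*B',\Sigma\rangle$. By Cauchy–Schwarz, the remaining terms have absolute value at most $\|A'\|\|B'\|s\nu\,(4/\sqrt K+4/K)$. □

*Proof of Theorem 5.2.* It suffices to consider $\mathcal R=\mathcal S^n_+$. Since $A$ and $B$ in Lemma 5.4 have zero row sums, the average objective value over $\Pi$ is $\mathrm{Tr}(A)\mathrm{Tr}(B)/(n-1)$.

(i) Take $A'=\hat A$, $B'=\hat B$ and $s^4\le K\le2s^4$. Then $A$ and $B$ are nonzero with zero diagonals, so $W_V>0$ and the average is zero. Lemma 5.4(i) gives $W_{\mathcal R}\ge s^2\nu/30$. Since $\|\hat A\|,\|\hat B\|\le s$, Lemma 5.4(ii) gives $W_V\le2(3\sqrt s+8)s\nu$. The ratio is $\Omega(\sqrt s)$, and $s\le\log_2 n=O(s\log s)$.

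(ii) Fix $s$ so large that $s^2\nu/30\ge3s^{3/2}\nu+1$, and let $K\to\infty$. Take
$$A'=3\sqrt s\,I-\hat A,\qquad B'=I+\hat B.$$
Then $A'*B'=3\sqrt s\,I-\hat A*\hat B\succeq0$, so $\mu_V\ge-O(K^{-1/2})$. Comparison with the average gives $\mathrm{OPT}\le O(1/n)$. Since $n=\Theta(K^s)$, we obtain
$$\mathrm{OPT}-\mu_V=O(n^{-1/(2s)}),$$
with constants depending on the fixed $s$. On the other hand, $\Psi(I)=I$ and $\Psi(\hat B)$ has zero diagonal blocks. Hence
$$\mu_{\mathcal R}\le\langle A',\Psi(B')\rangle=3s^{3/2}\nu-\langle\hat A,\Psi(\hat B)\rangle\le-1.$$
For large $K$, therefore, $\mathrm{OPT}-\mu_{\mathcal R}\ge\mu_V-\mu_{\mathcal R}\ge1/2$. □

## 6 Conclusions

In terms of width, the basic splitting relaxations capture the gangster relaxation up to a polylogarithmic factor. One system, computed from $B$ alone, achieves this for all $A$ and $C$. The guarantee cannot be obtained with a bounded number of matrices, improved to a constant, or transferred to the gap to OPT.

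The results are asymptotic. The constants in Theorem 4.1 are too large to predict behavior on benchmark instances, and we report no experiments. The exponent of the logarithm remains open between $1/2$ and $5$.

Adding valid cuts to $\mathcal R_B$ preserves the upper bounds on its width and the lower bounds on its value. The negative results, however, concern only the constraints (2)–(4). We do not know whether splitting with entrywise cuts captures the doubly nonnegative relaxation in a similar sense.

## 7 Appendix 1: Proof of Lemma 5.3

Comparing independent random matrices through the free group is an idea of Junge and Pisier [11]. The damping by word length used below comes from Haagerup [8].

Let $\mathbb F_2$ be the free group on $a,b$, and let $\varrho_0$ be its left regular representation on real $\ell^2(\mathbb F_2)$. We need two known results.

**Haagerup's inequality** [8]. *If $f$ is supported on the reduced words of length $k$ in a finitely generated free group, then $\sum_\gamma f(\gamma)\gamma$ has norm at most $(k+1)\|f\|_2$ in the regular representation.*

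**Strong convergence** ([4, Theorem 1.5], for two generators and degree one). *There is a constant $c_0>0$ with the following property. Let $O_1,O_2$ be independent Haar orthogonal matrices of order $\nu$. Let $1/(c_0\sqrt\nu)\le\varepsilon\le1$, and put $\eta=c_0\nu\varepsilon^2/\log^2(\nu\varepsilon^2)$. If $P$ is a polynomial of degree one in two unitaries and their adjoints, with matrix coefficients of order at most $\exp(\eta)$, then*
$$\mathrm{Prob}\big[\|P(O_1,O_2)\|\ge(1+\varepsilon)\|P(\varrho_0(a),\varrho_0(b))\|\big]\le\frac{\nu}{c_0\varepsilon}\exp(-\eta).$$

Throughout, $s$ is sufficiently large. For $1\le g<h\le s$, choose distinct elements $\gamma_{gh}$ among the $a^jba^{-j}$, $1\le j\le s^2$, and put $\gamma_{hg}=\gamma_{gh}^{-1}$. The chosen elements freely generate a subgroup, on which $\varrho_0$ is a multiple of the regular representation.

A non-backtracking walk $w=(g_0,\dots,g_k)$ in the complete graph on $\{1,\dots,s\}$ has length $|w|=k$. It gives the word $\gamma_w=\gamma_{g_0g_1}\cdots\gamma_{g_{k-1}g_k}$, which is reduced in the chosen generators. Let $\mathcal W$ be the set of such walks with $0\le|w|\le s$. Put
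$$\omega=s^{s+1}\ge|\mathcal W|,\qquad\delta=1/(4s^2).$$
Let $\pi$ and $\sigma$ be independent random representations of $\mathbb F_2$, each sending $a,b$ to independent Haar orthogonal matrices of order $\nu$.

We first extend strong convergence to the long words $\gamma_w$. The argument is a linearization in the spirit of [9], carried out with a penalty term as in [12].

**Lemma 7.1.** *There is a constant $C_1$ such that the following holds for $\nu\ge s^{C_1s}$. Let $K_w$, $w\in\mathcal W$, be real matrices of a common order at most $s\nu$, with $\sum_w\|K_w\|\le\omega$. For an orthogonal representation $\varrho$, put*
$$t(\varrho)=\sup_{\|\xi\|=1}\sum_w\langle\xi,(K_w\otimes\varrho(\gamma_w))\xi\rangle.$$
*Then $t(\pi)\le t(\varrho_0)+2\delta$, except with probability at most $\exp(-\sqrt\nu)$.*

*Proof.* Write each $\gamma_w$ as a reduced word in $a^{\pm1},b^{\pm1}$. Let $\mathcal T$ be the set of all suffixes of these words, including the identity $1$. Join $v$ to its one-letter extensions $xv\in\mathcal T$. This gives a tree of degree at most four with $\beta\le s^{O(s)}$ vertices. The nonzero eigenvalues of its Laplacian lie in $[\beta^{-2},8]$.

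Put $F=\beta\omega$ and $\kappa=4F^2\beta^2/\delta$. Let $H(\varrho)$ be the self-adjoint operator whose quadratic form at $(\xi_v)_{v\in\mathcal T}$ is
$$\beta\sum_w\langle\xi_1,(K_w\otimes I)\xi_{\gamma_w}\rangle-\kappa\sum_{\text{edges }(v,xv)}\|\xi_{xv}-(I\otimes\varrho(x))\xi_v\|^2.$$
It is a polynomial of degree one in $\varrho(a),\varrho(b)$ and their adjoints, with coefficients of order at most $\beta s\nu$. The first term is a form of norm at most $F$.

The isometric substitution $\xi_v=(I\otimes\varrho(v))\zeta_v$ turns the second sum into the Laplacian form of the tree. On unit vectors $\zeta$ that are constant in $v$, the whole form has supremum $t(\varrho)$. If the component of a unit vector $\zeta$ orthogonal to the constants has length $z$, the form is at most
$$t(\varrho)+4Fz-\kappa z^2/\beta^2\le t(\varrho)+\delta.$$
So the top of the spectrum of $H(\varrho)$ lies in $[t(\varrho),t(\varrho)+\delta]$.

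With $\theta=F+8\kappa$, the operator $\theta I+H(\varrho)$ is PSD and has norm at most $2\theta$. Apply strong convergence to it with $\varepsilon=\delta/(2\theta)\ge s^{-O(s)}$. This gives $t(\pi)\le t(\varrho_0)+2\delta$. If $C_1$ is large, then $\nu\varepsilon^2\ge\nu^{3/4}$ and $\beta s\nu\le\nu^2$. The hypotheses of the theorem then hold, and the failure probability is at most $\exp(-\sqrt\nu)$. □

*Proof of Lemma 5.3.* For a representation $\varrho$ and a tuple $\xi=(\xi_1,\dots,\xi_s)$ of vectors in its space, put
$$\chi^\varrho_\xi(w)=\langle\xi_{g_0},\varrho(\gamma_w)\xi_{g_k}\rangle\qquad\text{for }w=(g_0,\dots,g_k).$$
On $\mathbb R^{\mathcal W}$ define
$$[\varphi,\psi]=\sum_{w\in\mathcal W}2^{-|w|}\varphi(w)\psi(w).$$
Let $\mathcal K\subset\mathbb R^{\mathcal W}$ be the closed convex hull of the functions $\chi^{\varrho_0}_\xi$ with $\sum_g\|\xi_g\|^2=1$.

*Step 1: the regular representation.* We claim that
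$$[\varphi,\varphi]\le12,\qquad[\varphi,\psi]\ge-s^{-2}\qquad(\varphi,\psi\in\mathcal K).\tag{12}$$
It suffices to treat $\varphi=\chi^{\varrho_0}_\xi$ and $\psi=\chi^{\varrho_0}_\zeta$. The dual form of Haagerup's inequality, summed over the two endpoints of the walk, gives
$$\sum_{|w|=k}\varphi(w)^2\le(k+1)^2\qquad(k\ge0).$$
Since $\sum_k2^{-k}(k+1)^2=12$, the first bound follows.

For the second, join $(g,v)$ to $(h,\gamma_{gh}^{-1}v)$ for $g\ne h$ and $v\in\mathbb F_2$. This defines an $(s-1)$-regular forest on $\{1,\dots,s\}\times\mathbb F_2$. For finitely supported $\zeta$, the sum of $2^{-|w|}\varphi(w)\psi(w)$ over non-backtracking walks of *all* lengths equals
$$\sum_{(g,v),(h,v')}2^{-\mathrm{dist}((g,v),(h,v'))}\,\big\langle\varrho_0(v^{-1})\xi_g,\varrho_0(v'^{-1})\xi_h\big\rangle\,\zeta_g(v)\zeta_h(v').$$
The kernel $2^{-\mathrm{dist}}$ is PSD on a forest, because it is the covariance of random signs that are flipped independently with probability $1/4$ along each edge. By the Schur product theorem, the sum is nonnegative.

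Walks longer than $s$ contribute at most $\sum_{k>s}2^{-k}(k+1)^2\le s^{-2}$ in absolute value. This proves (12) for finitely supported $\zeta$, and the general case follows by continuity.

*Step 2: the random representations.* For $f$ in the Euclidean unit ball of $\mathbb R^{\mathcal W}$, let $K_w$ be the $s\times s$ matrix with the single entry $f(w)$ in position $(g_0,g_k)$. The corresponding quantity $t_f(\varrho)$ is $\sqrt\omega$-Lipschitz in $f$, and $t_f(\varrho_0)$ is the support function of $\mathcal K$.

Apply Lemma 7.1 to $\pi$ and to $\sigma$ on a $(\delta/\sqrt\omega)$-net of the ball, which has at most $(3\sqrt\omega/\delta)^\omega$ points. Outside the exceptional events, both $t_f(\pi)$ and $t_f(\sigma)$ are at most $t_f(\varrho_0)+4\delta$ for every $f$ in the ball. Equivalently,
$$\mathrm{dist}(\chi^\pi_x,\mathcal K)\le s^{-2},\qquad\mathrm{dist}(\chi^\sigma_y,\mathcal K)\le s^{-2}\qquad(\|x\|=\|y\|=1).\tag{13}$$

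Define $\hat A_{gh}=\pi(\gamma_{gh})$ and $\hat B_{gh}=\sigma(\gamma_{gh})$ for $g\ne h$, with zero diagonal blocks. If $\pi$ is replaced by $\varrho_0$, then $\hat A*\hat B$ becomes the adjacency operator of the forest above, with orthogonal matrices as edge weights. Its norm is at most $2\sqrt{s-2}$. Condition on $\sigma$ and apply Lemma 7.1 to $\pm\hat A*\hat B$. Outside two more exceptional events, we obtain (a).

We can choose a power of two $\nu=s^{O(s)}$ so large that all these exceptional events together have probability at most $1/\omega$. Call their complement the good event.

*Step 3: the map.* Put $\Psi(M)_{gg}=\mathrm{Tr}(M_{gg})I/\nu$. For $g\ne h$, put
$$\Psi(M)_{gh}=\frac1{14\nu}\sum_{w\in\mathcal W\text{ from }g\text{ to }h}2^{-|w|}\,\langle\sigma(\gamma_w),M_{gh}\rangle\,\pi(\gamma_w).$$
Reversing the walks shows that $\Psi(M)$ is symmetric.

Let $\Theta(x,y)=[\chi^\pi_x,\chi^\sigma_y]$. On the good event, (12) and (13) give
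$$-\tfrac1s\|x\|^2\|y\|^2\le\Theta(x,y)\le13\|x\|^2\|y\|^2.\tag{14}$$
The value $\Theta(x,y)$ depends only on the tensors $x_g\otimes y_g$. We may therefore rescale so that $\|x_g\|=\|y_g\|$ for each $g$. Then (14) and Cauchy–Schwarz give
$$\Theta(x,y)\ge-\sum_g\|x_g\|^2\|y_g\|^2.$$

Applying (14) to the $g$-th components alone shows that the closed walks at $g$ contribute at most $13\|x_g\|^2\|y_g\|^2$ to $\Theta(x,y)$. Hence the contribution $\Theta'$ of the walks with distinct endpoints is at least $-14\sum_g\|x_g\|^2\|y_g\|^2$. It follows that
$$x^T\Psi(yy^T)x=\frac1\nu\sum_g\|x_g\|^2\|y_g\|^2+\frac{\Theta'}{14\nu}\ge0.$$
This proves (b).

*Step 4: the value.* We have
$$\langle\hat A,\Psi(\hat B)\rangle=\frac1{14\nu}\sum_{g\ne h}\ \sum_{w\in\mathcal W\text{ from }g\text{ to }h}2^{-|w|}\,\langle\pi(\gamma_w),\pi(\gamma_{gh})\rangle\,\langle\sigma(\gamma_w),\sigma(\gamma_{gh})\rangle.$$
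Since $\pi$ and $\sigma$ are independent and identically distributed, every term has nonnegative expectation. The walks of length one contribute exactly $s(s-1)\nu/28$.

The whole expression is always at most $\omega\nu$ in absolute value. Its integral over the good event is therefore at least $s(s-1)\nu/28-\nu\ge s^2\nu/30$. Some outcome in the good event thus satisfies (c). □
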